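# The rate loss of finite-order filters in the linear time-invariant Gaussian relay channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of filter order on the capacity of linear time-invariant (LTI) relaying is determined for the real, flat-fading, full-duplex Gaussian relay channel. The relay filter is stable and possibly noncausal, and the source spectrum is unrestricted. There is a threshold $P_*$ on the signal-to-noise ratio (SNR) above which a one-tap relay is optimal. Below it, the capacity is the rate of an ideal low-pass filter, and no stable filter attains it. For each fixed SNR $P<P_*$, the best rational filter of order $d$ loses $(K+o(1))\sin(\pi P/P_*)\sqrt d\,e^{-\pi\sqrt d}$ nats, where $K$ is given explicitly. The best filter with look-ahead $\ell$ loses $\Theta(1/\ell)$, whatever its order.

***Index Terms*** – Linear Gaussian relay channel, filter order, look-ahead, rational approximation

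## 1. Introduction

Linear relaying for the Gaussian relay channel was studied by El Gamal, Mohseni and Zahedi [1]. Sung and Kim [2] restricted the relay to LTI filters and expressed the capacity as an optimization over eight subbands, with instantaneous amplify-and-forward (IAF) in each. Kim, Sung and Lee [3] optimized the rate within the class of ideal low-pass relays, and gave an algorithm for designing finite impulse response (FIR) relays. Later work on linear relaying, such as [4], concerns time-varying schemes and energy per bit.

The capacity in [2] is reached by a bank of ideal filters, whose impulse response is neither finitely realizable nor absolutely summable. This raises a question that, to our knowledge, has not been asked: *how much of the LTI capacity is lost when the relay filter has order $d$?* We answer it for flat fading, in three steps.

- Two subbands suffice, and one of them is silent (Theorem 1). Below a threshold $P_*$, the low-pass relay of [3] is therefore optimal among all frequency responses. It is the frequency-domain form of bursty amplify-and-forward (see [5]).
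- For fixed $P<P_*$, look-ahead $\ell$ costs $\Theta(1/\ell)$ (Theorem 2).
- For fixed $P<P_*$, order $d$ costs $(K+o(1))\sin(\pi P/P_*)\sqrt d\,e^{-\pi\sqrt d}$ when poles are allowed on both sides of the unit circle (Theorem 3, the main result).

Root-exponential rates go back to Newman [6], and Stahl [7] found the exact constant for uniform approximation of $|x|$. The closest result to Theorem 3 is due to Vyacheslavov [8]: the squared $L^2[-1,1]$ error of the best degree-$n$ rational approximation to $\operatorname{sign}x$ has order $\sqrt n\,e^{-\pi\sqrt{2n}}$. With $d/2$ poles for each band edge, this predicts the order of our loss for a *prescribed* passband.

The relay problem has no prescribed passband. Since the channel is flat, every set of frequencies of the right measure is equally good, and the loss is a nonconvex function of the response. We remove the freedom in the passband by a folding lemma, which shows that a single arc is extremal at every degree. We then prove a lower bound with the exact constant, which remains valid when the cost is truncated.

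**Notations:** Logarithms are natural and $i=\sqrt{-1}$. Normalized Lebesgue measure on the unit circle $\zeta=e^{i\omega}$ is denoted by $m$. The degree of a rational function is the larger of the degrees of its numerator and denominator. Positive constants $c,c_1,c_2$, and those implied by $O(\cdot)$, may depend on the channel and on $P$, but not on $d$, $n$ or $\ell$.

## 2. System Model and Background

The relay and the destination receive
$$y_r[k]=ax_s[k]+w_r[k],\qquad y_d[k]=x_s[k]+bx_r[k]+w_d[k],$$
where $a,b>0$ and the noises are independent, white and Gaussian with unit variance. The power limits are $P>0$ at the source and $\gamma P>0$ at the relay.

The relay applies a stable filter, meaning one with real, absolutely summable taps. We absorb $b$ into it and write $bx_r[k]=\sum_jh_jy_r[k-j]$ and $h(\zeta)=\sum_jh_j\zeta^{-j}$. Put
$$\rho=b^2\gamma,\qquad G(z)=\frac{|1+az|^2}{1+|z|^2}\le G(a)=1+a^2 .$$
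By [2] and [3, (17)–(20)], the rate of the filter is
$$R(h)=\sup_{p\ge0}\ \frac12\int\log\bigl(1+p\,G(h)\bigr)\,dm,$$
where the source spectrum $p$ is subject to
$$\int p\,dm\le P,\qquad \int|h|^2(1+a^2p)\,dm\le\rho P. \tag{1}$$

The LTI capacity is $C=\sup_hR(h)$. We compare it with the suprema over three subclasses:

- $C_d$, over filters of order at most $d$, that is, rational $h$ of degree at most $d$ with no pole on the circle;
- $C_d^{\rm sym}$, over those among them that are symmetric, $h_{-j}=h_j$;
- $C^{(\ell)}$, over filters of any order with look-ahead $\ell$, that is, $h_j=0$ for $j<-\ell$.

We will need the classical potential of the semicircle law [9]: for real $s$,
$$\int_{-2}^2\log|s-r|\,\frac{\sqrt{4-r^2}}{2\pi}\,dr\le\frac{s^2}4-\frac12 .$$
Let $\nu$ be the image of this law under $r\mapsto r^2$, a probability measure on $[0,4]$. Adding the inequalities for $s$ and $-s$ gives
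$$\int\log|\xi-k|\,d\nu(k)\le\frac\xi2-1\qquad(\xi\ge0). \tag{2}$$

## 3. LTI Relaying with Realizable Filters

### 3.1. The capacity with one passband

For $\alpha>0$ and $\beta\ge0$, define
$$L(p,z)=\log\bigl(1+pG(z)\bigr)-\alpha p-\beta|z|^2(1+a^2p).$$
As in [3], the maximum over $p\ge0$ is attained at
$$\hat p(z)=\Bigl(\frac1{\alpha+\beta a^2|z|^2}-\frac1{G(z)}\Bigr)^+ .$$
Its value is $F(z)=\varphi(s(z))-\beta|z|^2$, where
$$s(z)=\log\frac{G(z)}{\alpha+\beta a^2|z|^2},$$
and $\varphi(s)=s-1+e^{-s}$ for $s>0$, while $\varphi(s)=0$ otherwise.

**Lemma 1.** *Let $\beta>0$. Suppose that $x_0>0$ satisfies $F'(x_0)=0$ and $M:=F(x_0)\ge0$, derivatives being taken along the real axis. Then $F(z)<M$ for all complex $z\notin\{0,x_0\}$, and $F''(x_0)<0$. If $M=0$, then $\alpha>1$.*

*Proof:* For $x>0$ put
$$u=\frac{ax}{1+ax},\qquad v=\frac{x^2}{1+x^2},\qquad r=\frac{\beta a^2x^2}{\alpha+\beta a^2x^2}. \tag{3}$$
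Then
$$\tfrac12xs'=u-v-r,\qquad \tfrac12x^2s''=-u^2-v-r+2v^2+2r^2 .$$
If $s'\ge0$, then $u^2\ge v^2+r^2$, so $\frac12x^2s''\le-v(1-v)-r(1-r)<0$. Also $s'(0)>0$ and $s(x)\to-\infty$ as $x\to\infty$. Hence $s$ is increasing and strictly concave up to some $x_1$, and decreasing afterwards.

On $s>0$ the function $\sqrt\varphi$ is increasing, and it is concave because $2\varphi\varphi''\le\varphi'^2$ is equivalent to $s\le\sinh s$. So $Y=\sqrt{\varphi(s(x))}$ has $Y''<0$ on the interval $J=\{0<x\le x_1:s(x)>0\}$.

The hypotheses force $s(x_0)>0$ and $s'(x_0)>0$, so $x_0$ is interior to $J$. They also say that $Y$ is tangent at $x_0$ to the convex function $\sqrt{M+\beta x^2}$. Therefore $F''(x_0)<0$, and
$$Y(x)<\sqrt{M+\beta x^2}\qquad\text{on }\bar J\setminus\{x_0\}. \tag{4}$$
Beyond $x_1$ the function $F$ decreases, and where $s\le0$ it equals $-\beta x^2$. Thus $F(x)<M$ for positive $x\ne x_0$. For complex $z$ we have $F(z)\le F(|z|)$, strictly if $|z|=x_0\ne z$.

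Finally, if $M=0$ and $\alpha\le1$, then $0\in\bar J$, and (4) gives the contradiction $Y(0)<0$. ∎

The optimal IAF gain at power $p$, and twice its rate, are
$$g_p=\min\Bigl\{a,\sqrt{\frac{\rho p}{1+a^2p}}\Bigr\},\qquad A(p)=\log\bigl(1+pG(g_p)\bigr).$$
Choose the multipliers so that $(p,g_p)$ is a critical point of $L$:
$$\beta=\frac{pG'(g_p)}{2g_p(1+a^2p)(1+pG(g_p))},\qquad \alpha=\frac{G(g_p)}{1+pG(g_p)}-\beta a^2g_p^2 . \tag{5}$$
Here $\beta>0$ if $g_p<a$, and $\beta=0$ if $g_p=a$. Also $\alpha>0$, because $xG'(x)/(2G(x))=u-v<1$. Differentiation shows that $A$ is $C^1$ with $A'(p)=\alpha+\beta\rho$. Hence
$$M(p):=L(p,g_p)=A(p)-pA'(p)=-p^2\,\bigl(A(p)/p\bigr)' .$$

If $M(p)\ge0$, then $L\le M(p)$ everywhere. This follows from Lemma 1 when $\beta>0$, and from $G\le G(a)$ when $\beta=0$. Integrating and using (1), we get
$$2R(h)\le M(p)+P\,A'(p)\qquad\text{for all }h,\text{ whenever }M(p)\ge0. \tag{6}$$

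Since $A(p)=p+2a\sqrt\rho\,p^{3/2}+O(p^2)$ near $0$ and $A(p)/p\to0$ at infinity, $A(p)/p$ attains its maximum, and $M$ vanishes there. Let $p_0$ be any zero of $M$. Then $g_{p_0}<a$, because $g_p=a$ implies $M(p)>0$. With the multipliers of $p_0$, Lemma 1 gives
$$A(p)-pA(p_0)/p_0\le L(p,g_p)<0\qquad(p\ne p_0).$$
So $M$ has exactly one zero $P_*$. It is the unique maximizer of $A(p)/p$, and $M>0$ on $(P_*,\infty)$. Note that $P_*$ depends only on $a$ and $\rho$.

From now on, $\alpha$ and $\beta$ are the multipliers (5) at $P_*$, and
$$g=g_{P_*},\qquad D=-L\ge0,\qquad W=-F\ge0 .$$
By Lemma 1, $D$ vanishes only at $(0,0)$ and $(P_*,g)$, and $W$ vanishes only at $0$ and $g$. Moreover
$$W(z)=\beta|z|^2\ \text{ near }0,\qquad W(g+x+iy)=w_1x^2+w_2y^2+O(|x+iy|^3), \tag{7}$$
with $w_1,w_2>0$. To evaluate these constants, put $S=1+P_*G(g)$, take $u,v,r$ from (3) at $x=g$, and put $\delta=u-v-r$. Then (5) gives $\delta=(u-v)/(1+a^2P_*)$, and differentiation gives
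$$\begin{aligned}
g^2\beta&=(1-S^{-1})\,\delta,\\
g^2w_1&=(1-S^{-1})(u+u^2-2v^2-2r^2)-2\delta^2/S,\\
g^2w_2&=(1-S^{-1})\,u(1-u).
\end{aligned} \tag{8}$$
Since $s$ is bounded above, $W(z)\ge\beta|z|^2-O(1)$. So $W(z)\ge c\operatorname{dist}(z,\{0,g\})^2$ on the whole plane, and the reverse inequality holds on bounded sets with another constant.

For $P<P_*$, put
$$\tau=P/P_*,\qquad I=\{|\omega|<\pi\tau\},\qquad \bar C=\tfrac12\tau A(P_*).$$
The pair $p=P_*1_I$, $h=g1_I$ meets (1) with equality and has rate $\bar C$. The next lemma reduces the rate loss to an integral of $W$.

**Lemma 2.** *Let $P<P_*$.*

*(a) Every stable $h$ satisfies $2(\bar C-R(h))\ge\int W(h)\,dm$.*

*(b) Let $U\subset\mathbb C$ be a Borel set that contains a neighborhood of $g$ and misses a neighborhood of $0$. If $R(h_n)\to\bar C$, then $m(h_n\in U)\to\tau$.*

*(c) Let $h_n$ be uniformly bounded stable filters with $\delta_n:=\int|h_n-g1_I|\,dm\to0$. Then suitable real multiples $\tilde h_n$ of $h_n$ satisfy*
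$$2(\bar C-R(\tilde h_n))\le\int W(h_n)\,dm+O(\delta_n^2).$$

*Proof:* Since $2\bar C=(\alpha+\beta\rho)P$, every pair $(p,h)$ satisfies
$$\begin{aligned}2\bar C-\int\log(1+pG(h))\,dm={}&\int D(p,h)\,dm+\alpha\Bigl(P-\int p\,dm\Bigr)\\&+\beta\Bigl(\rho P-\int|h|^2(1+a^2p)\,dm\Bigr).\end{aligned} \tag{9}$$
Under (1) all three terms on the right are nonnegative, and $D(p,z)\ge W(z)$. This proves (a).

For (b), choose nearly optimal spectra $p_n$. By (9), $\int D(p_n,h_n)\,dm\to0$ and $\int p_n\,dm\to P$. The function $D$ is continuous, has only the two zeros above, and is at least $\alpha p/2+\beta|z|^2-O(1)$. So for each $\epsilon>0$ there is $c_\epsilon$ with
$$|p-P_*1_U(z)|\le\epsilon+c_\epsilon D(p,z).$$
Integrating gives (b).

For (c), note that $\hat p$ is Lipschitz on bounded sets, with $\hat p(0)=0$ and $\hat p(g)=P_*$. Thus $(\hat p(h_n),h_n)$ meets both equalities in (1) up to $O(\delta_n)$. Multiply the spectrum by $1+t'$, and then the filter by $1+t$, to make both equalities exact. Then $t,t'=O(\delta_n)$, and only the first term of (9) remains.

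Expand this term in $(t,t')$. The coefficient of $t'$ vanishes, because $p\,\partial_pD=0$ at $p=\hat p(z)$. The coefficient of $t$ is the integral of a Lipschitz function of $h_n$ that vanishes at $0$ and $g$, so it is $O(\delta_n)$. The remainder is $O(\delta_n^2)$. ∎

**Theorem 1.** *If $P\ge P_*$, then $C=\frac12A(P)$, and IAF attains it. If $P<P_*$, then*
$$C=\frac{P}{2P_*}A(P_*),$$
*which is the rate of the ideal low-pass filter $g1_I$, and no stable filter attains it.*

*Proof:* *(Converse)* Apply (6) with $p=\max\{P,P_*\}$.

*(Achievability)* Only $P<P_*$ needs an argument. The Fejér mean of $g1_I$ of degree $\ell$ takes values in $[0,g]$. Since the Fourier coefficients of $1_I$ are $O(1/|j|)$, its squared $L^2$ error is $O(1/\ell)$. By Lemma 2(c), a multiple of it has rate $\bar C-O(1/\ell)$.

*(Non-attainment)* If $R(h)=\bar C$, then the continuous function $h$ takes only the values $0$ and $g$, by Lemma 2(a). So it is constant, which contradicts Lemma 2(b). ∎

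### 3.2. Filters with finite look-ahead

**Theorem 2.** *Fix $P<P_*$. For all $\ell\ge0$,*
$$\frac{c_1}{\ell+1}\le C-C^{(\ell)}\le\frac{c_2}{\ell+1}.$$

*Proof:* The Fejér means above give the upper bound.

For the lower bound, let $h$ have look-ahead $\ell$. Let $E=\{\operatorname{Re}h>g/2\}$, and let $e_j$ be the Fourier coefficients of $1_E$. Put $\Sigma=\sum_{|j|>\ell}|e_j|^2$. Lemma 2(a) and $|e_{-j}|=|e_j|$ give
$$2(C-R(h))\ge c\int|h-g1_E|^2dm\ge\tfrac12cg^2\,\Sigma .$$
By Lemma 2(b), either $C-R(h)$ exceeds a fixed positive constant, or $V:=m(E)(1-m(E))\ge\tau(1-\tau)/2$. So it suffices to prove $\Sigma\ge V/(24(\ell+1))$.

The function
$$\Omega(s)=\int|1_E(\omega+s)-1_E(\omega)|\,dm=4\sum_j\sigma_j|e_j|^2,\qquad\sigma_j=\sin^2(js/2),$$
is subadditive and has mean $2V$ on $[0,\pi]$. Choose $s_0\in[0,\pi]$ with $\Omega(s_0)\ge2V$, and take $s=s_0/(3\ell+3)$. Then $\Omega(s)\ge2V/(3\ell+3)$, and $\sigma_j\le1/4$ for $|j|\le\ell$. The inequality $\Omega(2s)\le2\Omega(s)$ is the first step in
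$$\sum_j\sigma_j|e_j|^2\le2\sum_j\sigma_j^2|e_j|^2\le\frac12\sum_j\sigma_j|e_j|^2+2\Sigma .$$
Hence $\Sigma\ge\Omega(s)/16\ge V/(24(\ell+1))$. ∎

### 3.3. Filters of finite order

Write $q(z)=\min\{|z|^2,|z|^{-2}\}$. For $0<\theta<\pi$, let
$$d\mu_\theta(x)=\frac{\sin\theta}{\pi}\,\frac{dx}{x^2+2x\cos\theta+1},\qquad x\in\mathbb R .$$
This is harmonic measure of the upper half-plane at $e^{i(\pi-\theta)}$. Call a rational function $f_0$ *separating* if $|f_0|\le1$ on $(0,\infty)$ and $|f_0|\ge1$ on $(-\infty,0)$.

The first lemma folds an arbitrary passband onto a half-line. The map $X$ in its proof is the one used to show that the distribution of the conjugate function of $1_E$ depends only on $m(E)$ (the Stein–Weiss theorem [10]). We combine it with a product over the fibers of $X$, which does not raise the degree.

**Lemma 3 (folding).** *Let $f$ be rational of degree at most $d$, and suppose that $E=\{|f|<1\}$ on the circle has $m(E)=\theta/\pi\in(0,1)$. Then there is a separating $f_0$ of degree at most $d$ such that, for every bounded nondecreasing $\Psi$,*
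$$\int\Psi(q(f_0))\,d\mu_\theta\le\int\Psi(q(f))\,dm .$$

*Proof:* The equation $|f|=1$ has finitely many solutions on the circle. So, up to a finite set, the complement of $E$ is a finite union of arcs $(a_j,b_j)$ with disjoint closures. For $|\zeta|<1$ put
$$X(\zeta)=\exp\Bigl(i\pi\int_{E^c}\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}\,dm\Bigr)=e^{-i(\pi-\theta)}\prod_j\frac{e^{ib_j}-\zeta}{e^{ia_j}-\zeta}.$$
The argument of $X$ is $\pi$ times the Poisson integral of $1_{E^c}$. Thus the rational function $X$ maps the disc into the upper half-plane. Apart from finitely many points, it is positive on $E$ and negative on $E^c$.

By reflection, $X$ maps the exterior of the disc into the lower half-plane. So all preimages of a real number lie on the circle. Since $X(0)=e^{i(\pi-\theta)}$, the mean value property shows that $X$ carries $m$ to $\mu_\theta$.

Define, counting multiplicities,
$$f_0(x)=\prod_{X(\zeta)=x}f(\zeta).$$
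Write $X=X_1/X_2$ with coprime polynomials. The product of a linear function of $\zeta$ over the roots of $X_1-xX_2$ is an affine function of $x$ divided by the leading coefficient of $X_1-xX_2$. So a Möbius function $f$ gives an $f_0$ of degree at most one. A general $f$ is a product of at most $d$ Möbius functions, so $\deg f_0\le d$.

For all but finitely many $x>0$, every factor of $f_0(x)$ has modulus at most $1$. For all but finitely many $x<0$, every factor has modulus at least $1$. Therefore $f_0$ is separating, and $q(f_0(X(\zeta)))\le q(f(\zeta))$ for almost every $\zeta$. Integration completes the proof. ∎

The next lemma starts from Newman's logarithmic integral [6]. Applied to $f_0$ itself, that integral would lose a factor of two. We apply it to a family of rational functions and average with (2).

**Lemma 4.** *Fix $\eta\in(0,1)$. Uniformly for $\theta$ in compact subsets of $(0,\pi)$, every separating $f_0$ of degree at most $d$ satisfies*
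$$\int\min\{q(f_0),\eta\}\,d\mu_\theta\ge\bigl(8\sqrt d-O(1)\bigr)\sin\theta\;e^{-\pi\sqrt d}.$$

*Proof:* Put $T=\pi\sqrt d$ and $y(x)=e^{-T}(x+x^{-1}+2\cos\theta)$. Then $y$ has the sign of $x$, and
$$d\mu_\theta=\frac{\sin\theta}{\pi}\,e^{-T}\,\frac{dx}{|xy|}. \tag{10}$$
On the real line, $Q=|f_0|^2$ is a rational function of degree at most $2d$. For $k\in[0,4]$ define
$$\Gamma_k=\frac{Q-ky+y^2(1+Q)}{1+kyQ+y^2(1+Q)} .$$
This rational function has degree at most $2d+4$ and tends to $1$ as $x\to\pm\infty$.

For every complex $\xi$,
$$\int_0^\infty\Bigl|\log\Bigl|\frac{x-\xi}{x+\xi}\Bigr|\Bigr|\,\frac{dx}x\le\int_0^\infty\log\Bigl|\frac{x+|\xi|}{x-|\xi|}\Bigr|\,\frac{dx}x\le\frac{\pi^2}2 .$$
Summing over the zeros and poles of $\Gamma_k$, we obtain
$$\int_0^\infty\log\Bigl|\frac{\Gamma_k(x)}{\Gamma_k(-x)}\Bigr|\,\frac{dx}x\ge-\pi^2(2d+4). \tag{11}$$

For $q\in[0,1]$ and $y>0$, let
$$\Lambda_k(q,y)=\log\frac{|q-ky+y^2(1+q)|}{1+kyq+y^2(1+q)},\qquad\Lambda=\int\Lambda_k\,d\nu(k).$$
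Since $f_0$ is separating, $\Lambda_k(q(f_0),|y|)$ equals $\log|\Gamma_k|$ for $x>0$ and $-\log|\Gamma_k|$ for $x<0$. We also have
$$\Lambda_k(q,y)\le\frac{4y}{1+y^2}. \tag{12}$$
This upper bound is integrable against $dx/|x|$, so we may average (11) over $k$ and exchange the integrals:
$$\int_{\mathbb R}\Lambda(q(f_0),|y|)\,\frac{dx}{|x|}\ge-2T^2-4\pi^2 . \tag{13}$$

Choose $y_0\in(0,1)$ such that $\log y-1+\eta/(2y)\ge2$ on $(0,y_0]$. We claim that
$$\Lambda(q,y)\le\log y-1+y+\frac{\min\{q,\eta\}}{2y}\qquad(0<y\le y_0). \tag{14}$$
If $q>\eta$, this follows from (12), which gives $\Lambda\le2$. If $q\le\eta$, drop the denominator in $\Lambda_k$, which is at least $1$, and apply (2) with $\xi=q/y+y(1+q)\le q/y+2y$.

Now write $x=\pm e^t$. On either half-line, $\log|y|=|t|-T+O(e^{-|t|})$. For large $T$, the set $|y|\le y_0$ is therefore an interval $|t|\le T+O(1)$, and
$$\int_{|y|\le y_0}(\log|y|-1+|y|)\,dt=-T^2-2T+O(1).$$
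By (12), the set $|y|>y_0$ contributes at most $O(1)$ to (13). Inserting (14) in (13), the terms in $T^2$ cancel and leave
$$\frac12\int_{\mathbb R}\min\{q(f_0),\eta\}\,\frac{dx}{|xy|}\ge4T-O(1).$$
By (10), this is the assertion. ∎

For the matching construction we use nodes of the type introduced by Ganelius [11], and keep track of the oscillation between them. Given $n$, put $T=\pi\sqrt n$ and
$$\psi(t)=\frac{(T-|t|)^+}{\pi^2},\qquad N(t)=\int_{-T}^t\psi .$$
Then $N(T)=n$. For $v\in[0,n]$, let $t_v\in[-T,T]$ solve $N(t_v)=v$. Define
$$B_n(x)=\prod_{k=1}^n\frac{x-e^{t_{k-1/2}}}{x+e^{t_{k-1/2}}} .$$
This function is separating, with $B_n(-x)=1/B_n(x)$ and $B_n(1/x)=(-1)^nB_n(x)$.

**Lemma 5.** *We have $|B_n(e^t)|\le c\min\{1,e^{(|t|-T)/2}\}$. For fixed $\theta$, as $n\to\infty$,*
$$\int q(B_n)\,d\mu_\theta=(8+o(1))\sin\theta\,\sqrt n\,e^{-\pi\sqrt n},$$
$$\int q(B_n)^{1/2}d\mu_\theta=O(e^{-T/2}),\qquad\int q(B_n)^{3/2}d\mu_\theta=O(e^{-T}).$$

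*Proof:* Let $\lambda(s)=\log|\tanh(s/2)|$, so that $\int_{\mathbb R}\lambda=-\pi^2/2$. Fix $t$, and put $v_0=N(t)$ and $\Phi(v)=\lambda(t_v-t)$. Then
$$\log|B_n(e^t)|=\int_0^n\Phi\,dv+\sum_{k=1}^n\epsilon_k,\qquad\epsilon_k=\Phi(k-\tfrac12)-\int_{k-1}^k\Phi\,dv .$$
We estimate both terms as $T-|t|\to\infty$, uniformly in $n$.

The integral equals $\int\lambda(s)\psi(t+s)\,ds$. Here $\lambda$ is even and decays exponentially, while $\psi$ is Lipschitz and is affine within distance $\min\{|t|,T-|t|\}$ of $t$. So the integral is $(|t|-T)/2+O(1)$, and the error is $o(1)$ if also $|t|\to\infty$.

The cells $k=1$ and $k=n$ correspond to points within $\pi\sqrt2$ of $\mp T$. Hence $\epsilon_1,\epsilon_n=o(1)$.

For $1\le v\le n-1$ we have $\psi(t_v)\ge\sqrt2/\pi$. Thus $dt_v/dv=1/\psi(t_v)$ and $|d^2t_v/dv^2|\le c/\psi(t_v)^2$. With $\Delta=|t_v-t|$, we also have
$$|\lambda'(\Delta)|+|\lambda''(\Delta)|\le\frac c{\Delta^2(1+\Delta)^2},\qquad|v-v_0|\le c\,\psi(t_v)\,\Delta(1+\Delta).$$
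Consequently $|\Phi''(v)|\le c/(v-v_0)^2$. The remaining cells at distance at least $J\ge1$ from $v_0$ therefore contribute $O(1/J)$ in total.

Fix $J$. Since $\psi(t)\to\infty$, we have, uniformly on $|v-v_0|\le J+1$,
$$\Phi(v)=\log|v-v_0|-\log(2\psi(t))+o(1).$$
By Stirling's formula and the reflection formula for the gamma function, the midpoint errors of $\log|v-v_0|$ over all integer cells sum to $\log|2\cos\pi v_0|$. Their tail beyond distance $J$ is again $O(1/J)$. Letting $J\to\infty$ gives
$$\sum_k\epsilon_k=\log|2\cos\pi v_0|+o(1).$$

Together with $|B_n(e^t)|\le1$, these estimates prove the pointwise bound. They also show that
$$B_n(e^t)^2=e^{|t|-T}\bigl(4\cos^2\pi N(t)+o(1)\bigr)$$
when both $|t|$ and $T-|t|$ tend to infinity.

On each half-line $x=\pm e^t$, we have $q(B_n(x))=B_n(e^t)^2$ and
$$d\mu_\theta=\frac{\sin\theta}\pi\,e^{-|t|}\bigl(1+O(e^{-|t|})\bigr)\,dt .$$
The integral $\int_{-T}^T\cos(2\pi N(t))\,dt$ is a sum of two Fresnel integrals and is $O(1)$. So each half-line contributes $\frac{\sin\theta}\pi e^{-T}(4T+o(T))$ to $\int q(B_n)\,d\mu_\theta$. The other two estimates follow from the pointwise bound. ∎

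We can now determine the loss.

**Theorem 3.** *Fix $a,b,\gamma>0$ and $0<P<P_*$. Let $w=\min\{w_1,w_2\}$ and $K=4g^2\sqrt{\beta w}$, with the constants given by (8). Then, as $d\to\infty$,*
$$\boxed{\,C-C_d=(K+o(1))\,\sin\Bigl(\frac{\pi P}{P_*}\Bigr)\sqrt d\;e^{-\pi\sqrt d}\,}$$
*The same formula holds for $C-C_d^{\rm sym}$, with $w_1$ in place of $w$.*

*Proof:* Put $\kappa=(\beta/w)^{1/4}$, so that
$$w\kappa^2g^2=\beta g^2/\kappa^2=K/4 .$$

*(Converse)* Take filters $h$ of order at most $d$ with $R(h)\ge C_d-e^{-d}$. The Fejér means show that $R(h)\to C$. The function
$$f=\frac{g-h}{\kappa h}$$
has degree at most $d$. Lemma 2(b), with $U=\{|g-z|<\kappa|z|\}$, gives $m(|f|<1)\to\tau$.

Fix $\epsilon\in(0,1)$. By (7), $W(h)\ge(1-\epsilon)\frac K4q(f)$ whenever $h$ is close enough to $0$ or to $g$. Elsewhere $W$ is bounded below by a positive constant. So there is $\eta\in(0,1)$, independent of $d$, such that
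$$W(h)\ge(1-\epsilon)\,\frac K4\,\min\{q(f),\eta\}$$
on the whole circle. Lemmas 2(a), 3 and 4 now give
$$2(C-R(h))\ge(1-\epsilon)\,\frac K4\,(8-o(1))\sin(\pi\tau)\sqrt d\,e^{-\pi\sqrt d}.$$
Let $\epsilon\to0$. A symmetric filter is real on the circle, so for such filters the same argument applies with $w_1$ in place of $w$.

*(Achievability)* Put $\theta=\pi\tau$ and
$$x=\frac{e^{i\theta}\zeta-1}{e^{i\theta}-\zeta}=\frac{\sin((\theta+\omega)/2)}{\sin((\theta-\omega)/2)} .$$
This Möbius map carries $I$ to $(0,\infty)$ and $m$ to $\mu_\theta$. It turns $\omega\mapsto-\omega$ into $x\mapsto1/x$.

Suppose first that $w=w_2$. Take $n\in\{d-1,d\}$ odd, and let
$$h=\frac g{1+i\kappa B_n(x)} . \tag{15}$$
On the circle, $B_n$ is real and odd in $\omega$. So $|h|\le g$, and the taps are real.

Suppose next that $w=w_1$, or that the filter must be symmetric, in which case we set $w=w_1$. Take $n$ even, and let
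$$h=\frac g{1+\kappa\tilde B(x)},\qquad\tilde B(x)=B_n(x)\left[\frac{(x-e^T)(x-e^{-T})}{(x+e^T)(x+e^{-T})}\right]^{2j}. \tag{16}$$
The integer $j$ is chosen to keep poles off the circle, as follows. The value $\tilde B(e^t)$ can be negative only for $|t|<T$. By Lemma 5, there is a constant $s_0$ such that $|B_n(e^t)|\le\frac12\min\{\kappa,1/\kappa\}$ for $|t|\le T-s_0$. For $T-s_0\le|t|\le T$, the bracket has modulus at most $\tanh(s_0/2)$. So some $j$ independent of $n$ makes
$$\tilde B\ge-\tfrac12\min\{\kappa,1/\kappa\}\qquad\text{on }(0,\infty).$$
Since $\tilde B(-x)=1/\tilde B(x)$, the filter (16) is bounded on the circle, uniformly in $n$. It is real and even in $\omega$, and $q(\tilde B)\le q(B_n)$. Its order is at most $n+4j$, so we may take $n=d-O(1)$.

On $I$, the deviation $h-g$ is to first order imaginary in (15) and real in (16). In both cases (7) therefore yields, on the whole circle,
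$$W(h)\le\frac K4\,q(B_n)+O\bigl(q(B_n)^{3/2}\bigr),\qquad|h-g1_I|=O\bigl(q(B_n)^{1/2}\bigr).$$
By Lemmas 5 and 2(c), a real multiple $\tilde h$ of $h$ satisfies
$$2(C-R(\tilde h))\le\frac K4(8+o(1))\sin(\pi\tau)\sqrt n\,e^{-\pi\sqrt n}+O(e^{-\pi\sqrt n}).$$
Finally, $n=d-O(1)$ implies $\sqrt n\,e^{-\pi\sqrt n}\sim\sqrt d\,e^{-\pi\sqrt d}$. ∎

**Remark.** Let $P<P_*$ be fixed.

(i) A loss of at most $\epsilon$ requires order $(1+o(1))\pi^{-2}\log^2(1/\epsilon)$ as $\epsilon\to0$. The leading term does not depend on the channel.

(ii) If a filter of order $d$ has finite look-ahead, that look-ahead is at most $d$. By Theorem 2 and the Fejér construction, the best such filter loses $\Theta(1/d)$. Forward recursion thus does not improve the order of the FIR loss. The rate in Theorem 3 needs a recursion running backward in time as well, as in block processing.

(iii) The case $\ell=0$ of Theorem 2 shows that the upper bound on causal LTI relaying noted in [2] is strict for every $P<P_*$. By Theorem 1 it is tight for $P\ge P_*$.

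(iv) Symmetric filters suffice at infinite order [2]. At large finite order, they multiply the loss by $\sqrt{w_1/w_2}+o(1)$ whenever $w_2<w_1$. The optimal construction (15) then has the form $\frac g2(1+\text{all-pass})$.

## 4. Numerical Results

By (8), the threshold solves the scalar equation $\log S=(1-S^{-1})(1+\delta)$, and all constants follow from it. The table gives rounded values for $\gamma=1$. The first two rows are the channels plotted in [2]. The proofs do not use these values.

| $(a,b)$ | $P_*$ | $g$ | $C/P$ for $P\le P_*$ | $g^2w_1$ | $g^2w_2$ | $K$ |
|---|---|---|---|---|---|---|
| $(1,2)$ | 0.107 | 0.621 | 0.863 | 0.048 | 0.040 | 0.10 |
| $(2,1)$ | 0.166 | 0.316 | 1.02 | 0.096 | 0.068 | 0.24 |
| $(1,\frac12)$ | 0.168 | 0.190 | 0.615 | 0.015 | 0.025 | 0.07 |

The small thresholds agree with the observation in [2] that filtering improves on IAF only at low SNR. In the first two rows $w_2<w_1$, and symmetry raises the asymptotic loss by about 10% and 19%, respectively. In the third row, symmetric filters are asymptotically optimal.

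## 5. Conclusion

On the flat-fading Gaussian relay channel, LTI filtering improves on IAF exactly when $P<P_*$, and one ideal passband then gives the capacity. For fixed $P$ in this range, the loss is of order $1/\ell$ with look-ahead $\ell$. With two-sided rational filters of order $d$, it is asymptotic to $K\sin(\pi P/P_*)\sqrt d\,e^{-\pi\sqrt d}$. The constant in the look-ahead law, and the corresponding laws for channels with intersymbol interference, are not determined here.
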